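# A Continuous Condition Number for Accelerated First-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness and strong convexity can be destroyed by perturbations that are arbitrarily small in the star norm of Guille-Escuret, Goujaud, Girotti and Mitliagkas. These authors identified 25 pairs of conditions that are continuous in this norm, but the rates they guarantee are not accelerated. We show that continuity and acceleration are compatible. If a $\mu$-strongly convex, $L$-smooth function is perturbed by any function of star norm at most $\delta<\mu$, a momentum method with constant coefficients converges in distance at rate $1-1/\sqrt{\kappa_\delta}$, where $\kappa_\delta=\mu L/(\mu-\delta)^2$. In high dimension, no deterministic first-order algorithm beats the rate $(\sqrt{\kappa_\delta}-1)/(\sqrt{\kappa_\delta}+1)$. The best value of $\kappa_\delta$ for a given objective is a continuous condition number that never exceeds the classical one. We also determine the exact minimax rates of all 25 earlier pairs: gradient descent is optimal on four of them, and no progress can be guaranteed on the other 21.

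## 1 Introduction

The cost of a first-order algorithm (FOA) is usually predicted from a condition number. On a $\mu$-strongly convex and $L$-smooth objective, with $\kappa=L/\mu$, gradient descent (GD) needs on the order of $\kappa$ iterations to halve the distance to the minimizer. Accelerated methods need on the order of $\sqrt\kappa$, which is optimal [3, 4].

In [1], the authors point out that $\kappa$ is fragile. They measure perturbations with a *star norm* and prove that a small perturbation has a small effect on any fixed number of iterations of a continuous FOA (Theorem 4.5 there), although it can make $\kappa$ arbitrarily large. They then show that ten weaker conditions are continuous in this norm (Theorem 5.5) and tabulate the resulting rates of GD. The best continuous entry of their table still requires on the order of $\kappa$ iterations, and lower bounds are left open. Later, [2] proved that acceleration is impossible for one of the continuous pairs. This raises the question of whether a robust tuning must give up acceleration.

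We show that it need not. We define a condition number $\kappa_*$ whose inverse is locally Lipschitz in the star norm (Section 4). Our main result, Theorem 5.1, gives the rate $1-1/\sqrt{\kappa_\delta}$ for every perturbation size $\delta<\mu$, together with a lower bound that matches it up to a factor two in the exponent. This one rate contains the optimal rate for smooth strongly convex functions and, for objectives with a unique minimizer, every continuous entry of the table in [1]. For our method, the stability statement of [1] also becomes uniform in the iteration count, the starting point and the objective (Corollary 5.3).

We then compute the minimax rate of each of the 25 continuous pairs of [1] (Theorem 6.1). None of them allows acceleration, so a new condition was needed.

## 2 Related Work

**Alternative conditions.** The work closest to Theorem 6.1 is [2], which proves that GD is exactly optimal on $\mathrm{RSI}^-\cap\mathrm{EB}^+$. That entry of our table is theirs. Other results keep a discontinuous hypothesis. With smoothness, acceleration is possible for strongly star-convex functions [8] and impossible under the Polyak–Łojasiewicz inequality [9]. With convexity, optimal methods under upper quadratic growth are given in [10].

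**Inexact gradients.** A perturbation of star norm $\delta$ produces a *relative* gradient error of at most $\alpha=\delta/\mu$. In that model, acceleration was obtained for $\alpha=O(\kappa^{-1/2})$ in [11] and recently for $\alpha=O(\kappa^{-1/4})$ in [12, 13]. The best complexity we know of, due to [13] (see the account in [14]), is of order
$$\sqrt{\kappa/(1-\alpha)}+\alpha^2\kappa/(1-\alpha)$$
times a logarithm. For star perturbations we obtain $\sqrt\kappa/(1-\alpha)$. The relative model does not allow this: for linear-span methods, any fixed $\alpha>0$ rules out the order $\sqrt\kappa$ [14].

The work closest to our upper bound is [15], which bounds the $\ell_2$ gain of momentum methods under worst-case gradient errors. For non-quadratic objectives its bounds are optimal up to a constant factor, so a small-gain argument covers perturbations up to some fraction of $\mu$. Our contribution is the full range $\delta<\mu$, with the optimal order of dependence on all three parameters. The accelerated splitting method of [16] handles a gradient plus a monotone operator, but it queries the two terms separately, whereas we only observe a sum.

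**Techniques.** The interpolation inequalities and the function-value term of our Lyapunov function come from the analyses in [5, 7, 17]. Updating the centre of a quadratic model is in the spirit of quadratic averaging [18], and our construction was guided by $H_\infty$ output-feedback synthesis [19, 20]. The lower bounds use the classical chain and rotation arguments [3, 4]. Operators with non-real spectrum serve as hard instances in [14, 21]. Realizing prescribed gradients by small bumps around the queries is an idea of [2], which Lemma B.3 extends from segments to arbitrary paths.

## 3 Setup and notation

All objectives are in $C^1(\mathbb R^d)$ and have a nonempty convex set $X^*$ of minimizers. The Euclidean norm is $|\cdot|$. We write $\mathrm{SC}^-(\mu)$ and $\mathrm{SC}^+(L)$ for the $\mu$-strongly convex and the $L$-smooth functions.

Given $x^*\in\mathbb R^d$, the star norm of [1] is
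$$\|h\|_*=\sup_{x\ne x^*}\frac{|\nabla h(x)|}{|x-x^*|},$$
and $\mathcal F_{x^*}$ is the space of $h\in C^1(\mathbb R^d)$ with $h(x^*)=0$ and $\|h\|_*<\infty$.

**Definition 3.1 (The conditions of [1]).** For $x\in\mathbb R^d$, let $w$ be $x$ minus its projection on $X^*$, let $g=\nabla F(x)$, and let $\Delta=F(x)-\min F$. Each lower condition requires its inequality at every $x$:

- ${}^*\mathrm{SC}^-(\mu)$: $\ \langle g,w\rangle-\Delta\ge\frac\mu2|w|^2$;
- $\mathrm{RSI}^-(\mu)$: $\ \langle g,w\rangle\ge\mu|w|^2$;
- $\mathrm{PL}^-(\mu)$: $\ |g|^2\ge2\mu\Delta$;
- $\mathrm{EB}^-(\mu)$: $\ |g|\ge\mu|w|$;
- $\mathrm{QG}^-(\mu)$: $\ \Delta\ge\frac\mu2|w|^2$.

The five upper conditions, marked with $+$, are obtained by reversing the inequality and replacing $\mu$ by $L$.

A deterministic FOA computes $x_{k+1}$ as an arbitrary function of $(x_i,F(x_i),\nabla F(x_i))_{i\le k}$. We assume neither continuity nor a span condition.

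**Definition 3.2 (Minimax ratio).** For a class $\mathcal C$ of objectives on $\mathbb R^d$,
$$\mathcal R_n(\mathcal C)=\inf_{\text{deterministic FOA}}\ \sup_{F\in\mathcal C,\ x_0\notin X^*}\frac{\operatorname{dist}(x_n,X^*)}{\operatorname{dist}(x_0,X^*)}.$$

Our rates refer to distances, so they must be squared for comparison with Table 1 of [1].

## 4 A continuous condition number

**Definition 4.1 (Star condition number).** For $0\le\delta<\mu\le L$, let $\mathcal S(\mu,L,\delta)$ be the set of functions $F=f+h$, where $f\in\mathrm{SC}^-(\mu)\cap\mathrm{SC}^+(L)$ has minimizer $x^*$, and $h\in\mathcal F_{x^*}$ satisfies $\|h\|_*\le\delta$. Set
$$\kappa_\delta=\frac{\mu L}{(\mu-\delta)^2},\qquad \kappa_*(F)=\inf\{\kappa_\delta:\ F\in\mathcal S(\mu,L,\delta)\},$$
where the infimum runs over all triples and $\inf\emptyset=\infty$.

Such an $F$ need not be convex or smooth. It satisfies
$$\langle\nabla F(x),x-x^*\rangle\ge(\mu-\delta)|x-x^*|^2,\qquad|\nabla F(x)|\le(L+\delta)|x-x^*|,\tag{1}$$
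so $x^*$ is its only critical point and its minimizer. Algorithms may know $(\mu,L,\delta)$, but they have no access to the decomposition $f+h$.

**Proposition 4.2.**

(a) *For nonzero $F,G\in\mathcal F_{x^*}$,*
$$\Big|\frac1{\kappa_*(F)}-\frac1{\kappa_*(G)}\Big|\le\frac{2\|F-G\|_*}{\min\{\|F\|_*,\|G\|_*\}}.$$

(b) *If $F\in\mathrm{SC}^-(\mu)\cap\mathrm{SC}^+(L)$, then $\kappa_*(F)\le L/\mu$. Equality holds for a quadratic with extreme eigenvalues $\mu$ and $L$.*

(c) *If $\alpha>0$, $r<1$ and $|x-\alpha\nabla F(x)-x^*|\le r|x-x^*|$ for all $x$, then $F\in\mathcal S(1/\alpha,1/\alpha,r/\alpha)$. For this triple, $1-1/\sqrt{\kappa_\delta}=r$.*

*Proof.* See Appendix A.

## 5 Accelerated convergence

For $L>\mu$ we use a momentum method of the following form. Set $z_1=x_0$ and $p_1=x_0-\nabla F(x_0)/(L-\mu)$. For $n\ge1$, set
$$\begin{aligned}x_n&=z_n+\tau(p_n-z_n),\\ p_{n+1}&=x_n+\beta_1(p_n-z_n)-\alpha_1\nabla F(x_n),\\ z_{n+1}&=x_n+\beta_2(p_n-z_n)-\alpha_2\nabla F(x_n).\end{aligned}\tag{2}$$
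The five coefficients depend only on $(\mu,L,\delta)$. Appendix A defines them through one quadratic equation and one $3\times3$ linear system. For $L=\mu$, the method is GD with step $1/\mu$, and $z_n=x_n$.

**Theorem 5.1.** *Let $0<\delta<\mu\le L$ and*
$$\rho=1-\frac1{\sqrt{\kappa_\delta}}=1-\frac{\mu-\delta}{\sqrt{\mu L}}.$$

(i) *In any dimension, for every $F\in\mathcal S(\mu,L,\delta)$, every $x_0$ and every $n\ge1$,*
$$|z_n-x^*|\le\sqrt{L/\mu+10}\ \rho^{\,n-1}|x_0-x^*|.$$
*Moreover $|x_n-x^*|\le C\rho^n|x_0-x^*|$ for all $n\ge 0$, where $C$ depends only on $L/\mu$ and $\delta/\mu$.*

(ii) *If $d\ge2n+1$, then*
$$\mathcal R_n\big(\mathcal S(\mu,L,\delta)\big)\ge\Big(\frac{\sqrt{\kappa_\delta}-1}{\sqrt{\kappa_\delta}+1}\Big)^n\ge\rho^{2n}.$$

*Proof.* See Appendix A for (i) and Appendix B for (ii).

As $\varepsilon\to0$, the dimension-free number of gradients needed to shrink the distance by a factor $\varepsilon$ therefore lies between
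$$\tfrac12(\sqrt{\kappa_\delta}-1)\log\tfrac1\varepsilon\qquad\text{and}\qquad(1+o(1))\sqrt{\kappa_\delta}\,\log\tfrac1\varepsilon.$$
By (1), function values converge at rate $\rho^2$. For a given $F$, a suitable tuning achieves any rate above $1-1/\sqrt{\kappa_*(F)}$.

**Remark 5.2.** The range $\delta<\mu$ cannot be enlarged, since the lower bound tends to $1$ as $\delta\uparrow\mu$. As $\delta\downarrow0$, $\rho$ tends to $1-\sqrt{\mu/L}$, the exact optimal rate without perturbation [5, 6]. Every continuous entry of Table 1 in [1] is derived there from a one-step contraction of the distance. By Proposition 4.2(c), Theorem 5.1 is at least as fast on each objective with a unique minimizer.

In Theorem 4.5 of [1], the admissible size of the perturbation depends on the objective, on the iteration index and on a compact set of starting points. For our method all three dependencies disappear. Write $x_n(F)$ for its iterates on $F$.

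**Corollary 5.3.** *Fix a tuning $0<\delta<\mu\le L$. For every $\varepsilon>0$ there is $\eta>0$ such that, in any dimension, for every $f\in\mathrm{SC}^-(\mu)\cap\mathrm{SC}^+(L)$ with minimizer $x^*$, every $h\in\mathcal F_{x^*}$ with $\|h\|_*\le\eta$, and every $x_0$,*
$$\sup_{n\ge0}|x_n(f+h)-x_n(f)|\le\varepsilon|x_0-x^*|.$$

*Proof.* See Appendix A.

## 6 Optimal rates under the alternative conditions

We now show that none of the continuous pairs of [1] could have given an accelerated rate.

**Theorem 6.1.** *Let $\kappa=L/\mu>1$ and $d\ge2n+1$. For each pair of conditions in Definition 3.1,*
$$\mathcal R_n\big(\mathcal C^+(L)\cap\mathcal C^-(\mu)\big)^2=\omega^n,$$
*where $\omega$ is given in Table 1.*

| $\omega$ | ${}^*\mathrm{SC}^-$ | $\mathrm{RSI}^-$ | $\mathrm{PL}^-$ | $\mathrm{EB}^-$ | $\mathrm{QG}^-$ |
|---|---|---|---|---|---|
| $\mathrm{PL}^+$ | $1-1/\kappa$ | $1-1/\kappa^2$ | 1 | 1 | 1 |
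| $\mathrm{EB}^+$ | $1-1/\kappa^2$ | $1-1/\kappa^2$ (due to [2]) | 1 | 1 | 1 |
| ${}^*\mathrm{SC}^+$ | 1 | 1 | 1 | 1 | 1 |
| $\mathrm{RSI}^+$ | 1 | 1 | 1 | 1 | 1 |
| $\mathrm{QG}^+$ | 1 | 1 | 1 | 1 | 1 |

*Table 1: Exact minimax rates for the squared distance.*

*Proof.* See Appendix C.

The four nontrivial entries are the GD rates of [1], which are thus exactly optimal. For the other 21 pairs, [1] adds convexity or star-convexity. Some extra hypothesis is indeed necessary: without one, no deterministic FOA can guarantee any progress in high dimension, however close $\kappa$ is to $1$.

## 7 Discussion

The function $f_{\rm LRP}$ of [7], studied in [1], has derivative $25x$ for $x<1$, $x+24$ on $[1,2]$, and $25x-24$ for $x>2$. Its classical condition number is $25$. Since $f_{\rm LRP}'(x)/x\in[13,25]$, it lies in $\mathcal S(19,19,6)$, and $\kappa_*(f_{\rm LRP})\le(19/13)^2<2.14$. Like the conditions of [1], $\kappa_*$ largely ignores the short interval of low curvature.

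The difference appears on objectives that are ill-conditioned as well as irregular. Let $H$ be symmetric with extreme eigenvalues $1$ and $\kappa$, and consider
$$F(x)=\tfrac12\langle x,Hx\rangle+\tfrac14\sin(|x|^2).$$
The Hessian of $F$ is unbounded above and below, so $F$ is neither smooth nor convex. At the minimizer the Hessian is $H+\frac12I$. Hence any pair from Definition 3.1 satisfied by $F$ has condition number at least $2\kappa/3$, and Table 1 guarantees at best the order $\kappa\log(1/\varepsilon)$. The relative-error bound of Section 2, applied with $\alpha=\frac12$, has the same order. However, the sine term has star norm $\frac12$, so Theorem 5.1 needs only $(2+o(1))\sqrt\kappa\log(1/\varepsilon)$ gradients.

## 8 Conclusion

Acceleration survives every star perturbation smaller than the strong convexity constant, at the price of a factor $\mu/(\mu-\delta)$ whose order is unavoidable. This gives a condition number that is both continuous and compatible with acceleration, which no continuous pair of [1] is.

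Three questions remain. We have not closed the factor two between the exponents in Theorem 5.1. Our lower bounds do not cover randomized algorithms. Finally, the method requires a valid triple $(\mu,L,\delta)$, and adapting to $\kappa_*(F)$ without this knowledge is open.

## Appendix A. Continuity and acceleration

Auxiliary notation is local to each appendix.

### Proof of Proposition 4.2

We use twice that $(\mu-\delta)(L+\delta)\le\mu L$.

(a) Let $\eta=\|F-G\|_*$ and suppose $F\in\mathcal S(\mu,L,\delta)$. Since $\nabla F(x^*)=0$, the minimizer in this decomposition is $x^*$, and (1) gives $\|F\|_*\le L+\delta$. If $\eta<\mu-\delta$, then $G\in\mathcal S(\mu,L,\delta+\eta)$. In all cases,
$$\frac1{\kappa_*(G)}\ge\frac{(\mu-\delta)^2-2\eta(\mu-\delta)}{\mu L}\ge\frac1{\kappa_\delta}-\frac{2\eta}{\|F\|_*}.$$
Taking the supremum over triples gives $1/\kappa_*(F)-1/\kappa_*(G)\le2\eta/\|F\|_*$, which is trivial if there is no triple. Now exchange $F$ and $G$.

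(b) The inequality follows by taking $\delta=0$. If a quadratic with extreme eigenvalues $\mu_0\le L_0$ lies in $\mathcal S(\mu,L,\delta)$, then (1) gives $L_0/\mu_0\le(L+\delta)/(\mu-\delta)\le\kappa_\delta$.

(c) Take $f(x)=F(x^*)+|x-x^*|^2/(2\alpha)$. ∎

### Proof of Theorem 5.1(i)

Dividing $F$ by $\mu$, we assume $\mu=1$. If $L=1$, then $x-\nabla F(x)-x^*=-\nabla h(x)$, so GD contracts by $\delta=\rho$. Assume now $L>1$, and put
$$q=\frac1{\sqrt L},\qquad\sigma=1-q,\qquad\ell=L-1=\frac{\sigma(1+q)}{q^2},\qquad\rho=\sigma+q\delta,\qquad\theta=\sigma\rho,$$
$$\lambda=\frac q\delta,\qquad t=1-\frac\delta\rho,\qquad c=\frac{2(1+q)}{2-\sigma\delta},\qquad B=\frac{\sigma^2\delta}{1+\sigma}.$$
Then $\delta<\rho<1$, $\ 0<\theta<\rho^2$, $\ 1+q<c<2$, and $B<\sigma/2<\ell$.

For $a,w,s,y\in\mathbb R^d$, define
$$\begin{aligned}P(w,s)&=\lambda|\ell w+ts|^2+|s|^2/\rho,\\ \Phi(a,w,s,y)&=c\ell\,\langle y-w,\ w-\theta a-(1-\theta)s\rangle+q\delta|y-s|^2,\\ \Xi(w,s)&=J|w|^2-2q\ell\langle w,s\rangle+\sigma|s|^2,\qquad J=c\ell-\frac{c^2\sigma^2}{4\lambda}.\end{aligned}$$
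In $\Phi$, the variable $y$ will be the query and $s$ the unknown minimizer. The variables $a$ and $w$ will be two consecutive unperturbed gradient steps, which the algorithm cannot observe.

**Step 1: two identities and an inequality.** We claim that
$$\rho^2P(a,s)-\Phi(a,w,s,0)=\Xi(w,s)+\lambda\Big|\rho(\ell a+ts)-\frac{c\sigma}{2\lambda}w\Big|^2,\tag{3}$$
$$\Xi(w,s)+\lambda|\ell w+s|^2=P(w,s)+\Xi\big(w,(1-1/\rho)s\big),\tag{4}$$
$$\Xi(w,s)\ge B|w-s|^2.\tag{5}$$

Subtracting the square from the left side of (3) leaves
$$J|w|^2-c\,[\ell(1-\theta)-\theta t]\langle w,s\rangle+(\rho-q\delta)|s|^2.$$
We have $1-\theta=q(1+\sigma(1-\delta))$ and $\theta t=\sigma^2(1-\delta)$. The bracket therefore equals $\sigma(2-\sigma\delta)/q=2q\ell/c$. Since $\rho-q\delta=\sigma$, this proves (3).

Identity (4) follows by comparing coefficients, using
$$\lambda(1-t)=\frac q\rho,\qquad\sigma+\lambda(1-t^2)-\frac1\rho=\sigma+\frac{2q}\rho-\frac{\rho-\sigma}{\rho^2}-\frac1\rho=\sigma\Big(1-\frac1\rho\Big)^2.$$

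For (5), since $\sigma>B$, it suffices to show that the determinant
$$D=(J-B)(\sigma-B)-(q\ell-B)^2=(J\sigma-q^2\ell^2)-B(J+\sigma-2q\ell)$$
is nonnegative. Let $g=c-1-q=c\sigma\delta/2>0$. Then
$$J=\frac{c\sigma}{q^2}\Big(1+q-\frac{qg}2\Big),\qquad B=\frac{2\sigma g}{c(2-q)},$$
$$J\sigma-q^2\ell^2=\frac{\sigma^2g}{q^2}\Big(1+q-\frac{cq}2\Big),\qquad J+\sigma-2q\ell=\frac\sigma{q^2}\Big[c\Big(1+q-\frac{qg}2\Big)-2q-q^2\Big].$$
Consequently,
$$D=\frac{\sigma^2g}{q^2c(2-q)}\Big[c(2-q)\Big(1+q-\frac{cq}2\Big)-2c(1+q)+cqg+4q+2q^2\Big].$$
After substituting $g=c-1-q$, the last bracket becomes
$$\frac q2\big[qc^2-4(1+q)c+8+4q\big]=\frac q2(2-c)(4+2q-qc).$$
It is positive because $c<2$. This proves (5).

**Step 2: the parameters $b$ and $\tau$.** Consider the quadratic equation
$$\sigma^2(b+q\delta)=b+\frac{4q\delta\,b\,(c\ell-b)}{c^2\ell^2}.\tag{6}$$
The left side is larger at $b=0$. It is smaller at $b=B$, because $\sigma^2(B+q\delta)=B$ and $B<c\ell$. Let $b$ be the root in $(0,B)$, and set
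$$m=\frac{c^2\ell^2}{4(c\ell-b)},\qquad\tau=\theta\,\frac{c\ell/2-m}{m+q\delta},\qquad Q(w,s)=P(w,s)-b|w-s|^2,$$
$$K(a,w,s,y)=\rho^2b|a-s|^2-b|w-s|^2-\Phi(a,w,s,y).$$
We claim that
$$\min_wK(a,w,s,y)=-(m+q\delta)\,|y-s-\tau(a-s)|^2,\tag{7}$$
$$Q\ge P/2.\tag{8}$$

The function $K$ is invariant under a common translation of its arguments, so we take $s=0$ in (7). Write $a'=\theta a$. The coefficient of $|w|^2$ in $K$ is $c\ell-b>0$. Completing the square first in $w$ and then in $y$ gives
$$\begin{aligned}-\min_wK&=m|y+a'|^2-c\ell\langle y,a'\rangle+q\delta|y|^2-\frac b{\sigma^2}|a'|^2\\&=(m+q\delta)|y-\tau a|^2+\Big[\frac{m(b+q\delta)}{m+q\delta}-\frac b{\sigma^2}\Big]|a'|^2,\end{aligned}$$
where we used $mc\ell-c^2\ell^2/4=mb$. The bracket vanishes by (6), which proves (7).

For (8), write $w-s=(\ell w+ts)/\ell-(1+t/\ell)s$. The Cauchy–Schwarz inequality gives
$$b|w-s|^2\le\Big[\frac B{\lambda\ell^2}+B\rho\Big(1+\frac t\ell\Big)^2\Big]P(w,s).$$
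The first term in the bracket equals $\delta^2q^3/((1+\sigma)(1+q)^2)$, which is at most $q/4$. Also
$$\rho(1+t/\ell)=\rho+\frac{q^2(1-\delta)}{1+q}\le1,$$
so the second term is at most $B/\rho\le\sigma^2/(1+\sigma)\le\sigma/2$. The sum is at most $1/2$, which proves (8). In particular, $Q$ is positive definite.

**Step 3: the algorithm.** Given $p_n$ and $z_n$, set $x_n=z_n+\tau(p_n-z_n)$ and form the quadratic polynomial
$$G_n(a,w,s)=\rho^2Q(a-p_n,s-z_n)+K(a,w,s,x_n)+\lambda\big|\nabla F(x_n)-(x_n-s)-\ell(x_n-w)\big|^2.$$
Its homogeneous part of degree two is $\rho^2Q(a,s)+K(a,w,s,0)+\lambda|\ell w+s|^2$. By (3) and (4), this equals
$$Q(w,s)+\Xi\big(w,(1-1/\rho)s\big)+\lambda\Big|\rho(\ell a+ts)-\frac{c\sigma}{2\lambda}w\Big|^2,\tag{9}$$
which is positive definite by (5) and (8). So $G_n$ has a unique minimizer. **We define $(p_{n+1},z_{n+1})$ to be its $(w,s)$ components.**

After translating $x_n$ to the origin, the optimality conditions form a $3\times3$ linear system with a constant scalar matrix. The right side is linear in $p_n-z_n$ and $\nabla F(x_n)$, with constant scalar coefficients. Thus the update has the form (2), and this defines $\alpha_1,\alpha_2,\beta_1,\beta_2$.

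We next show that $G_n\ge0$. By (3) and (5),
$$\rho^2Q(a,s)+K(a,w,s,0)\ge\Xi(w,s)-b|w-s|^2\ge0.$$
Minimizing over $w$ with (7), we obtain, for all $a$ and $s$,
$$M(a,s):=\rho^2Q(a,s)-(m+q\delta)|s+\tau(a-s)|^2\ge0.$$
Drop the last term of $G_n$ and apply (7) again. The choice of $x_n$ gives
$$G_n(a,w,s)\ge M(a-p_n,s-z_n)\ge0.$$
Expanding $G_n$ about its minimizer and using (9), we conclude that
$$G_n(a,w,s)\ge Q(w-p_{n+1},s-z_{n+1})\qquad\text{for all }a,w,s.\tag{10}$$

**Step 4: the Lyapunov function.** The function $\varphi(x)=f(x)-f(x^*)-\frac12|x-x^*|^2$ is convex and $\ell$-smooth, and both $\varphi$ and $\nabla\varphi$ vanish at $x^*$. By [3, Theorem 2.1.5],
$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\frac1{2\ell}|\nabla\varphi(x)-\nabla\varphi(y)|^2.$$
Set
$$u_n=\nabla\varphi(x_n),\qquad w_n=x_n-\frac{u_n}{\ell},\qquad\psi_n=\varphi(x_n)-\frac{|u_n|^2}{2\ell}.$$
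Taking $(x,y)=(x_n,x^*)$, $(x^*,x_n)$ and, for $n\ge1$, $(x_{n-1},x_n)$ gives
$$0\le\psi_n\le\langle u_n,w_n-x^*\rangle,\qquad\psi_n\le\psi_{n-1}+\langle u_n,w_n-w_{n-1}\rangle.\tag{11}$$
The error
$$e_n=\nabla h(x_n)=\nabla F(x_n)-(x_n-x^*)-\ell(x_n-w_n)$$
satisfies $\lambda|e_n|^2\le q\delta|x_n-x^*|^2$. Add to this the two upper bounds in (11), with weights $c(1-\theta)$ and $c\theta$. Since $\theta\le\rho^2$ and $\psi_{n-1}\ge0$,
$$c\psi_n+\lambda|e_n|^2\le\rho^2c\psi_{n-1}+\Phi(w_{n-1},w_n,x^*,x_n).\tag{12}$$
For $n\ge1$, define
$$V_n=c\psi_{n-1}+Q(w_{n-1}-p_n,\,x^*-z_n)+b|w_{n-1}-x^*|^2.$$
At $(a,w,s)=(w_{n-1},w_n,x^*)$, inequality (10) reads
$$V_{n+1}-c\psi_n\le\rho^2(V_n-c\psi_{n-1})-\Phi(w_{n-1},w_n,x^*,x_n)+\lambda|e_n|^2.$$
Adding (12) yields $V_{n+1}\le\rho^2V_n$.

**Step 5: initialization and conclusion.** Let $R=|x_0-x^*|$. By (11),
$$0\le\psi_0\le\ell\langle x_0-w_0,w_0-x^*\rangle\le\ell R^2/4.$$
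This inner product is nonnegative, so $|w_0-x^*|\le R$. Next,
$$\ell(w_0-p_1)+t(x^*-z_1)=(\delta/\rho)(x_0-x^*)+e_0$$
has norm at most $2\delta R/\rho$. Since $q\delta\le\rho$, we get $P(w_0-p_1,x^*-z_1)\le5R^2/\rho$. With $c\le2$ and $b\le\frac12$, it follows that
$$V_1\le\Big(\frac L2+\frac5\rho\Big)R^2\le\frac{L+10}{2\rho}R^2.$$
By (8),
$$|z_n-x^*|^2\le2\rho V_n\le(L+10)\rho^{2(n-1)}R^2.$$
Finally, $Q$ is positive definite and $b>0$. Hence $|w_{n-1}-p_n|^2$ and $|w_{n-1}-x^*|^2$ are also bounded by constant multiples of $V_n$. The same then holds for $|p_n-x^*|^2$ and $|x_n-x^*|^2$. ∎

### Proof of Corollary 5.3

Take $\eta\le\delta$. Put $R=|x_0-x^*|$ and $D_n=|x_n(f+h)-x_n(f)|$. Theorem 5.1(i) gives $D_n\le2C\rho^nR$. Choose $N$ with $2C\rho^N\le\varepsilon$, which settles all $n\ge N$.

The vector $x_n-x_0$ is a linear combination of the earlier gradients, with coefficients $\gamma_{nk}$ that depend only on the tuning. Hence
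$$D_n\le\sum_{k<n}|\gamma_{nk}|\,(LD_k+C\eta R).$$
By induction, $D_n\le C_n\eta R$, where $C_n$ depends only on $n$ and the tuning. It remains to take $\eta$ so small that $\eta\max_{n<N}C_n\le\varepsilon$. ∎

## Appendix B. Lower bound

We first build a linear vector field, not necessarily a gradient, that reveals one coordinate per query. We then realize its values at the queries as gradients of an admissible function. Again $\mu=1$.

**Lemma B.1.** *Let $0<\delta<1\le L$, $q=L^{-1/2}$ and $\gamma=1-\delta$. There are Laurent series $a(\zeta)=\sum_{k\ge-1}a_k\zeta^k$ and $m(\zeta)=\sum_{k\in\mathbb Z}m_k\zeta^k$, with real and absolutely summable coefficients, such that:*

- *on the unit circle, $m(\zeta)\in[1,L]$ and $|a(\zeta)-m(\zeta)|=\delta$;*
- *$a$ has a zero $r$ with $\frac{1-q\gamma}{1+q\gamma}\le r<1$, and $r=\delta$ if $L=1$.*

*Proof.* Let
$$c=\delta+\frac{L-1}4,\qquad j=\sqrt{\delta/c}\in(0,1],\qquad\beta=\frac{1-j}{1+j},\qquad M(\zeta)=\frac{\zeta-\beta}{1-\beta\zeta},$$
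and define
$$a(\zeta)=1-2\delta+c(2-\zeta-\zeta^{-1})+\delta M(\zeta),\qquad m(\zeta)=a(\zeta)+\delta M(\zeta^{-1}).$$
On the circle, $|M|=1$ and $M(\zeta^{-1})=\overline{M(\zeta)}$. So $|a-m|=\delta$. With $X=|1-\zeta|^2\in[0,4]$,
$$m=1+cX-\delta|1-M|^2=1+X\Big[c-\frac{\delta(1+\beta)^2}{(1-\beta)^2+\beta X}\Big].$$
The bracket is nondecreasing in $X$. It equals $0$ at $X=0$ and $(L-1)/4$ at $X=4$. Thus $m\in[1,L]$.

For $s\in[0,1)$,
$$a\Big(\frac{1-s}{1+s}\Big)=\gamma-\frac{4cs^2}{1-s^2}-\frac{2\delta s}{j+s}.\tag{13}$$
This is positive at $s=0$. We show that it is nonpositive at $s=q\gamma$. Let $N=4cq^2=1-q^2+4\delta q^2$.

Since $N-(1-q^2\gamma^2)=q^2(2\delta+\delta^2)\ge0$, the first fraction in (13) is at least $\gamma^2$.

Since $N\ge\min\{1,4\delta\}$ and $(1+\delta)^2\ge\max\{1,4\delta\}$, we have $j^2=4\delta q^2/N\le q^2(1+\delta)^2$. Hence $j+s\le2q$, and the second fraction is at least $\delta\gamma$.

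So (13) is at most $\gamma-\gamma^2-\delta\gamma=0$, and it vanishes at some $s\in(0,q\gamma]$. This gives $r$. If $L=1$, then $a(\zeta)=1-\delta/\zeta$ and $r=\delta$. ∎

**Lemma B.2.** *Let $\delta,L,r$ be as in Lemma B.1, let $d\ge2n+1$, and let $x_0\in\mathbb R^d$. Consider any deterministic procedure that chooses $x_{k+1}$ from $x_0,\dots,x_k$ and the answers received at these points. There are a point $x^*$ with $|x_0-x^*|=1$, a symmetric matrix $H$ with $I\preceq H\preceq LI$, and a matrix $A$ with $\|A-H\|_{\rm op}\le\delta$, with the following property. If the answer at $x$ is*
$$\big(\tfrac12\langle w,Hw\rangle,\ Aw,\ \langle w,Aw\rangle\big),\qquad w=x-x^*,$$
*then $|x_k-x^*|\ge r^k$ for $0\le k\le n$.*

*Proof.* Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $T(a)=(a_{j-i})_{i,j\ge1}$ be the Toeplitz operator with symbol $a$. By Parseval's identity, $T(m)$ is symmetric with $I\preceq T(m)\preceq LI$, and $\|T(a)-T(m)\|_{\rm op}\le\delta$.

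Write $E_k=\operatorname{span}(e_1,\dots,e_k)$, with $E_0=\{0\}$. Since $a_k=0$ for $k<-1$, we have $T(a)E_k\subset E_{k+1}$. Let $\xi$ be the unit vector with coordinates $\xi_i=\sqrt{1-r^2}\,r^{i-1}$. For $i\ge2$, $(T(a)\xi)_i=a(r)\xi_i=0$. Therefore
$$T(a)(y-\xi)\in E_{k+1}\qquad\text{for all }y\in E_k.\tag{14}$$

Identify $E_n+\mathbb R\xi$ with $\mathbb R^{n+1}$ through an orthonormal basis starting with $e_1,\dots,e_n$. Let $A_0$ and $H_0$ be the compressions of $T(a)$ and $T(m)$ to this space. They inherit the operator bounds above, and $A_0$ satisfies (14) for $k\le n-1$.

Translate so that $x_0=0$. We choose orthonormal vectors $u_1,\dots,u_{n+1}$ adaptively. Once $x_k$ is known, where $0\le k\le n$, pick a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $x_1,\dots,x_k$. This is possible because $2k<d$. With $U=[u_1\cdots u_{n+1}]$, the final instance is
$$x^*=U\xi,\qquad H=UH_0U^\top+I-UU^\top,\qquad A=UA_0U^\top+I-UU^\top.$$

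We must check that the answer at $x_k$, for $k\le n-1$, does not depend on later choices. Every $u_j$ with $j>k$ is orthogonal to $x_k$. Hence $y=U^\top x_k\in E_k$ and $x^\perp=x_k-Uy$ are determined by $x_k$ and $u_1,\dots,u_k$. The two scalar answers depend only on $y$ and $|x^\perp|$. The vector answer is $UA_0(y-\xi)+x^\perp$, which by (14) involves only $u_1,\dots,u_{k+1}$. So the construction is consistent.

Finally, for every $k\le n$ we have $U^\top x_k\in E_k$, and therefore $|x_k-x^*|\ge\operatorname{dist}(\xi,E_k)=r^k$. ∎

**Lemma B.3.** *Let $f\in C^1(\mathbb R^d)$, let $\Omega\subset\mathbb R^d\times\mathbb R\times\mathbb R^d$ be open, and let $y_1,\dots,y_N$ be distinct points. For each $i$, let $\gamma_i:[0,1]\to\mathbb R^d$ be a $C^1$ path from $\nabla f(y_i)$ to a vector $g_i$, with $(y_i,f(y_i),\gamma_i(s))\in\Omega$ for all $s$. Then there is $F\in C^1(\mathbb R^d)$ such that:*

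- *$F=f$ outside arbitrarily small closed balls around the $y_i$;*
- *$F(y_i)=f(y_i)$ and $\nabla F(y_i)=g_i$;*
- *$(x,F(x),\nabla F(x))\in\Omega$ on these balls.*

*Proof.* Taking disjoint balls, it suffices to treat one point $y$, with path $\gamma$ ending at $g$. After reparametrization, $\Gamma=\gamma-\nabla f(y)$ extends to a $C^1$ function on $\mathbb R$ that is zero on $(-\infty,0]$ and constant on $[1,\infty)$. For $\varepsilon,\eta>0$, set
$$s(x)=\eta\log\frac\varepsilon{|x-y|},\qquad k(x)=\langle\Gamma(s(x)),x-y\rangle,\qquad k(y)=0.$$
The function $k$ vanishes for $|x-y|\ge\varepsilon$ and equals $\langle g-\nabla f(y),x-y\rangle$ near $y$. Hence it is $C^1$. For $x\ne y$,
$$|k(x)|\le\varepsilon\max|\Gamma|,\qquad|\nabla k(x)-\Gamma(s(x))|\le\eta\max|\Gamma'|.$$
Let $F=f+k$. As $\varepsilon,\eta\to0$, the triples $(x,F(x),\nabla F(x))$ with $|x-y|\le\varepsilon$ approach the compact set $\{(y,f(y),\gamma(s)):s\in[0,1]\}\subset\Omega$ uniformly. They therefore lie in $\Omega$ for small $\varepsilon$ and $\eta$. ∎

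### Proof of Theorem 5.1(ii)

Fix a FOA and $\delta'\in(0,\delta)$. Apply Lemma B.2 with $\delta'$, feeding the first two answers to the FOA as value and gradient. Let $f(x)=\frac12\langle x-x^*,H(x-x^*)\rangle$ and
$$\Omega=\{(x,\phi,g):\ |g-\nabla f(x)|<\delta|x-x^*|\}.$$
No query equals $x^*$, so the segment from $\nabla f(x_k)$ to $A(x_k-x^*)$ is an admissible path in Lemma B.3. Apply that lemma at the distinct points among $x_0,\dots,x_{n-1}$.

The resulting $h=F-f$ vanishes near $x^*$ and satisfies $\|h\|_*\le\delta$. So $F\in\mathcal S(1,L,\delta)$. On $F$ the FOA receives the same answers and produces the same iterates. With $q=L^{-1/2}$, this gives
$$\frac{|x_n-x^*|}{|x_0-x^*|}\ge\Big(\frac{1-q(1-\delta')}{1+q(1-\delta')}\Big)^n.$$
Letting $\delta'\uparrow\delta$ proves the first inequality. The second follows from $(1-s)/(1+s)\ge(1-s)^2$ for $s\in[0,1]$. ∎

## Appendix C. Proof of Theorem 6.1

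**Upper bounds.** Staying at $x_0$ gives $\mathcal R_n\le1$. The four other bounds follow from these results of [1, Appendices C–E]:

- On $\mathrm{PL}^+(L)\cap{}^*\mathrm{SC}^-(\mu)$, a GD step of size $1/L$ multiplies $\operatorname{dist}(x,X^*)^2$ by at most $1-1/\kappa$.
- On $\mathrm{EB}^+(L)\cap\mathrm{RSI}^-(\mu)$, a GD step of size $\mu/L^2$ multiplies it by at most $1-1/\kappa^2$.
- $\mathrm{PL}^+(L)\subset\mathrm{EB}^+(L)$ and ${}^*\mathrm{SC}^-(\mu)\subset\mathrm{RSI}^-(\mu)$.

**Lower bounds.** Fix a pair of conditions, a FOA, $\nu\in(\mu,L)$ and $r\in(0,1)$. We use Lemma B.2 with its parameters $(\delta,L)$ set to $(r,1)$, so that $H=I$. An answer at $x=x^*+w$ reveals $|w|$, a vector $v$ with $|v-w|\le r|w|$, and $\langle v,w\rangle$. For $w\ne0$ we have $v\neq0$ and
$$2\langle v,w\rangle\ge|v|^2+(1-r^2)|w|^2\ge2\sqrt{1-r^2}\,|v||w|>0.\tag{15}$$

Let $f(x)=\frac\nu2|x-x^*|^2$. We feed the FOA the value $f(x)$ and a vector $\hat g$, specified below, that is computed from the answer. This composition is a deterministic procedure, so Lemma B.2 provides $x^*$ with $|x_0-x^*|=1$ and $|x_k-x^*|\ge r^k$ for $k\le n$.

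Let $\Omega$ be the open set of triples $(x,\Delta,g)$ with $x\ne x^*$ and $\Delta>0$ for which both inequalities of the pair hold strictly, with $w=x-x^*$. Put $\alpha=\langle g,w\rangle/|w|^2$ and $\beta=|g|/|w|$. At $\Delta=f(x)$, the strict inequalities read:

| | ${}^*\mathrm{SC}$ | $\mathrm{RSI}$ | $\mathrm{PL}$ | $\mathrm{EB}$ | $\mathrm{QG}$ |
|---|---|---|---|---|---|
| lower | $\alpha>\frac{\nu+\mu}2$ | $\alpha>\mu$ | $\beta>\sqrt{\mu\nu}$ | $\beta>\mu$ | $\nu>\mu$ |
| upper | $\alpha<\frac{\nu+L}2$ | $\alpha<L$ | $\beta<\sqrt{L\nu}$ | $\beta<L$ | $\nu<L$ |

All ten hold for $g=\nabla f(x)=\nu w$, where $\alpha=\beta=\nu$.

Suppose that, at each query, $\hat g$ can be joined to $\nu w$ by a $C^1$ path along which both inequalities of the pair stay strict. Lemma B.3 then gives a function $F$ that equals $f$ near $x^*$ and whose triples lie in $\Omega$ at every $x\ne x^*$. Thus $x^*$ is its only minimizer, $F$ satisfies the pair, and the FOA produces the same iterates on $F$. This proves $\mathcal R_n\ge r^n$. It remains to choose $\hat g$ and the path.

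*Case 1: the lower condition is $\mathrm{PL}^-$, $\mathrm{EB}^-$ or $\mathrm{QG}^-$.* Take $\hat g=\nu|w|\,v/|v|$, and join it to $\nu w$ by an arc of the sphere of radius $\nu|w|$. Along the arc, $\beta=\nu$ and $\alpha\le\nu$. So these three lower conditions and all five upper conditions hold. Every $r<1$ is allowed, and $\mathcal R_n=1$.

*Case 2: the upper condition is ${}^*\mathrm{SC}^+$, $\mathrm{RSI}^+$ or $\mathrm{QG}^+$.* Take $\hat g=\nu|w|^2v/\langle v,w\rangle$ and use the segment. Along it, $\alpha=\nu$ and $\beta\ge\nu$. So these three upper conditions and all five lower conditions hold. Again $\mathcal R_n=1$.

*Case 3: the four remaining pairs.* The constraints have the form $\alpha>\alpha_0$ and $\beta<\beta_0$, which define a convex set of vectors $g$. Suppose $r^2<1-(\alpha_0/\beta_0)^2$. Choose $\hat\beta<\beta_0$ with $\hat\beta\sqrt{1-r^2}>\alpha_0$, and take $\hat g=\hat\beta|w|\,v/|v|$. By (15), $\hat g$ satisfies both constraints, so the segment is admissible. Therefore
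$$\mathcal R_n^2\ge\big(1-(\alpha_0/\beta_0)^2\big)^n.$$
We finish by choosing $\nu$:

| Pair | $\alpha_0/\beta_0$ | Choice of $\nu$ | Limit |
|---|---|---|---|
| $\mathrm{PL}^+\cap{}^*\mathrm{SC}^-$ | $\frac{\nu+\mu}{2\sqrt{L\nu}}$ | $\nu\downarrow\mu$ | $\kappa^{-1/2}$ |
| $\mathrm{EB}^+\cap{}^*\mathrm{SC}^-$ | $\frac{\nu+\mu}{2L}$ | $\nu\downarrow\mu$ | $\kappa^{-1}$ |
| $\mathrm{PL}^+\cap\mathrm{RSI}^-$ | $\frac\mu{\sqrt{L\nu}}$ | $\nu\uparrow L$ | $\kappa^{-1}$ |
| $\mathrm{EB}^+\cap\mathrm{RSI}^-$ | $\frac\mu L$ | any | $\kappa^{-1}$ |

These limits match the upper bounds. ∎
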